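\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rmin}{R_{\min}}
\newcommand{\rmax}{R_{\max}}
\newcommand{\Wt}[1]{W^{(#1)}}
\newcommand{\tW}{\widetilde W}
\newcommand{\hL}{\widehat L}
\newcommand{\sinit}{\omega_{\mathrm{init}}}
\newcommand{\srank}{\mathsf{StableRank}}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{A Short Proof of the Implicit Bias of Leaky ReLU Networks\\ on Nearly Orthogonal Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei, Vardi, Bartlett, Srebro and Hu determined the implicit bias of two-layer leaky ReLU networks on nearly orthogonal data. Every KKT point of the max-margin problem is the unique global optimum, has rank at most two, and has a linear decision boundary. With a smoothed activation, gradient descent from a small initialization keeps the stable rank bounded. We derive both theorems, under weaker hypotheses, from one elementary estimate on how margins change. For KKT points, we prove global optimality by completing a square, without a nonsmooth multiplier rule. We also prove that gradient flow converges in direction, without the general theory of homogeneous networks. For gradient descent, we follow only the smallest margin, and need no loss ratio bound, descent lemma or Polyak--{\L}ojasiewicz inequality.
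\end{abstract}

\section{Introduction}

An overparameterized network can fit its training set in many ways, and there are few nonlinear models for which we know which fit a gradient method selects. One of them is the two-layer leaky ReLU network with a fixed outer layer, trained on nearly orthogonal inputs. Frei, Vardi, Bartlett, Srebro and Hu~\cite{FVBSH} proved two main theorems about this model. Their Theorem~3.2 describes the Karush--Kuhn--Tucker (KKT) points of the max-margin problem, and through them the limit of gradient flow. Their Theorem~4.2 bounds the loss and the stable rank along gradient descent. The two theorems have separate and fairly long proofs.

This paper proves both theorems in full by one method. A KKT point, a gradient step, and a sum of gradient steps are all matrices with rows
\[
 a_j\sum_{i=1}^n s_{ij}c_iy_ix_i,\qquad c_i\ge0,\quad s_{ij}\in[\gamma,1],
\]
where $a_j$ is an outer weight and $\gamma$ is the smallest slope of the activation. We estimate such matrices \emph{uniformly over the slopes} $s_{ij}$, whether or not a network realizes them.

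For KKT points, a few lines then show that every choice of slopes gives the same activation pattern. Using the slopes of the KKT point yields rank two. Using slopes read off from a competing network yields global optimality and uniqueness.

For gradient descent, the same estimate gives a scalar recursion for the smallest margin. The stable rank is bounded because a row has nearly the same norm for all choices of slopes, and an average of slopes is again a choice of slopes. Neither step requires the examples to have comparable losses. Proving that they do is the longest part of the original argument.

\subsection*{Related work}

\paragraph{KKT points on nearly orthogonal data.}
The closest work is~\cite{FVBSH}. We keep the order of its first steps: bound the largest multiplier, deduce a lower bound on all multipliers, and read off the activation pattern. The comparison network that we use for the approximate margin bound is also theirs. Vardi, Yehudai and Shamir~\cite{VYS} had earlier analyzed KKT points of ReLU networks on such data. Frei, Vardi, Bartlett and Srebro~\cite{FVBS} sharpened the multiplier bounds of~\cite{FVBSH} by an argument of the same form as the original. Sarussi, Brutzkus and Globerson~\cite{SBG} showed that two clusters of neurons give a linear decision boundary, and related such networks to a convex program.

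\paragraph{Global optimality and directional convergence.}
Using the multipliers of a KKT point to certify global optimality is a form of weak duality. Wang and Pilanci~\cite{WP} did this for ReLU networks with both layers trained, on orthogonally separable data. Our certificate follows that principle. Convergence of gradient flow to a KKT direction, once the loss is small, is known for general homogeneous networks from Lyu and Li~\cite{LL} and Ji and Telgarsky~\cite{JT}. The proof in~\cite{FVBSH} relies on these results, and ours does not.

\paragraph{Gradient descent on high-dimensional data.}
Loss ratio bounds were used by Chatterji and Long~\cite{CL} for linear models and by Frei, Chatterji and Bartlett~\cite{FCB} for networks. Kou, Chen and Gu~\cite{KCG} treated the nonsmooth ReLU and leaky ReLU, and obtained a $\Theta(1/t)$ loss and asymptotic bounds on the stable rank. Following Cao et al.~\cite{CCBG}, they expand the weights in the training inputs, and they reduce to a scalar recursion. We use both devices, but do not need their lemma that the coefficients of different examples stay comparable. Hashimoto~\cite{Has} proved directional convergence of gradient descent for the leaky ReLU from a small initialization, by showing that the activation pattern freezes. Our argument for gradient flow also passes through a frozen pattern.

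\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean norm, and $\norm{\cdot}_F$, $\norm{\cdot}_2$ for the Frobenius and spectral norms. Matrices carry the Frobenius inner product, and $\srank(W)=\norm{W}_F^2/\norm{W}_2^2$. The data are $(x_i,y_i)\in(\R^d\setminus\{0\})\times\{\pm1\}$ for $i\in[n]$, and $I_\pm=\{i:y_i=\pm1\}$. Let $\rmin$ and $\rmax$ be the smallest and largest of the norms $\norm{x_i}$, and let $R=\rmax/\rmin$. Put
\[
 p=\max_{i\ne k}|\ip{x_i}{x_k}|,\qquad
 \eps=\max_i\sum_{k\ne i}|\ip{x_i}{x_k}|\le(n-1)p,
\]
with $p=\eps=0$ if $n=1$.

\paragraph{Networks and training.}
Fix $a\in\{\pm1/\sqrt m\}^m$, so that $\norm a=1$. For $W\in\R^{m\times d}$ with rows $w_j$, the network, its margins and its smallest margin are
\[
 f(x;W)=\sum_{j=1}^m a_j\phi(\ip{w_j}{x}),\qquad M_i(W)=y_if(x_i;W),\qquad M(W)=\min_iM_i(W).
\]
Throughout, $\phi(0)=0$ and all difference quotients of $\phi$ lie in $[\gamma,1]$, where $\gamma>0$. By Cauchy--Schwarz,
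\begin{equation}\label{eq:trivial}
 |M_i(W)|\le\rmax\norm{W}_F .
\end{equation}
The training loss is $\hL(W)=\frac1n\sum_i\ell(M_i(W))$, where $\ell(r)$ is the exponential loss $e^{-r}$ or the logistic loss $\log(1+e^{-r})$. In both cases $g=-\ell'$ is positive and decreasing. Gradient descent with step size $\alpha>0$ is $\Wt{t+1}=\Wt t-\alpha\nabla\hL(\Wt t)$. A gradient flow is a locally absolutely continuous curve on $[0,\infty)$ with $\dot W\in-\partial^\circ\hL(W)$ almost everywhere. Here $\partial^\circ$ is the Clarke subdifferential, recalled in Appendix~\ref{app:kkt}.

\paragraph{The basic estimate.}
Let $\mathcal S=[\gamma,1]^{n\times m}$. For slopes $s\in\mathcal S$ and weights $c\in\R^n_{\ge0}$, let
\[
 D(s,c)\in\R^{m\times d}\quad\text{be the matrix with $j$-th row}\quad a_j\sum_i s_{ij}c_iy_ix_i .
\]
These matrices add: $D(s,c)+D(s',c')=D(s'',c+c')$, where $s''_{ij}$ is a weighted average of $s_{ij}$ and $s'_{ij}$. We also use the signed preactivations $b_{ij}(W)=a_jy_i\ip{w_j}{x_i}$, which satisfy
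\begin{equation}\label{eq:pair}
 \ip{D(s,c)}{W}=\sum_ic_i\sum_js_{ij}\,b_{ij}(W).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $D=D(s,c)$. For all $i$, $j$ and $W$,
\begin{gather}
 \big|\,m\,b_{ij}(D)-s_{ij}c_i\norm{x_i}^2\big|\le\eps\norm c_\infty,\label{eq:pre}\\
 \gamma^2c_i\norm{x_i}^2-\eps\norm c_\infty\;\le\;M_i(W+D)-M_i(W)\;\le\;c_i\norm{x_i}^2+\eps\norm c_\infty.\label{eq:margin}
\end{gather}
\end{lemma}

\begin{proof}
We have $m\,b_{ij}(D)=\sum_ks_{kj}c_ky_iy_k\ip{x_i}{x_k}$, and separating the term $k=i$ gives~\eqref{eq:pre}. Next, $M_i(W+D)-M_i(W)=\sum_j\sigma_jb_{ij}(D)$, where the $\sigma_j\in[\gamma,1]$ are difference quotients of $\phi$. Now apply~\eqref{eq:pre} to each of the $m$ terms, and use $\sigma_js_{ij}\in[\gamma^2,1]$.
\end{proof}

\section{Asymptotic Analysis: KKT Points and Gradient Flow}\label{sec:asym}

In this section $\phi(r)=\max\{r,\gamma r\}$ with $\gamma\in(0,1)$. There are $m_1\ge1$ positive neurons (those with $a_j>0$) and $m_2\ge1$ negative ones. The max-margin problem is
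\begin{equation}\label{eq:problem}
 \min_W\ \tfrac12\norm W_F^2\qquad\text{subject to}\qquad M_i(W)\ge1\ \text{ for all }i .
\end{equation}
Our assumption on the data is
\begin{equation}\label{eq:assume}
 \eps<\gamma^3\rmin^2/3 .
\end{equation}
Since $\eps\le(n-1)p$ and $R\ge1$, it follows from the assumption $\rmin^2\ge3\gamma^{-3}R^2np$ of~\cite{FVBSH}. The next theorem therefore contains their Theorem~3.2, item by item.

\begin{theorem}\label{thm:kkt}
Assume~\eqref{eq:assume}, and let $W$ be a KKT point of Problem~\eqref{eq:problem} with multipliers $\lambda$.
\begin{enumerate}
\item Every margin $M_i(W)$ equals $1$.
\item The positive neurons share one weight vector $v$ and the negative neurons share one weight vector $u$. In particular, $W$ has rank at most $2$.
\item These vectors are
\[
 v=\frac1{\sqrt m}\Big(\sum_{i\in I_+}\lambda_ix_i-\gamma\sum_{i\in I_-}\lambda_ix_i\Big),\qquad
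 u=\frac1{\sqrt m}\Big(\sum_{i\in I_-}\lambda_ix_i-\gamma\sum_{i\in I_+}\lambda_ix_i\Big).
\]
For every $i$, we have $\frac1{2\rmax^2}<\lambda_i<\frac3{2\gamma^2\rmin^2}$ and $y_i\ip v{x_i}>0>y_i\ip u{x_i}$.
\item $W$ is the unique global optimum of Problem~\eqref{eq:problem}. In fact, every feasible $\tW$ satisfies
\[
 \norm{\tW}_F^2\ge\norm W_F^2+\tfrac12\norm{\tW-W}_F^2 .
\]
\item The pair $(v,u)$ is the unique minimizer of $\frac{m_1}2\norm{\tilde v}^2+\frac{m_2}2\norm{\tilde u}^2$ subject to
\[
 \tfrac{m_1}{\sqrt m}\ip{\tilde v}{x_i}-\gamma\tfrac{m_2}{\sqrt m}\ip{\tilde u}{x_i}\ge1\quad(i\in I_+),\qquad
 \tfrac{m_2}{\sqrt m}\ip{\tilde u}{x_i}-\gamma\tfrac{m_1}{\sqrt m}\ip{\tilde v}{x_i}\ge1\quad(i\in I_-).
\]
\item With $z=\frac{m_1}{\sqrt m}v-\frac{m_2}{\sqrt m}u$, we have $\sign f(x;W)=\sign\ip zx$ for all $x\in\R^d$.
\item We have $y_i\ip z{x_i}\ge1$ for all $i$. If $z^*$ is the shortest vector with this property and $\kappa=\sqrt{\min\{m_1,m_2\}/\max\{m_1,m_2\}}$, then $\norm z\le\frac2{\kappa+\gamma}\norm{z^*}$. There are instances, even with $p=0$, in which $z$ is not a multiple of $z^*$.
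\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Stationarity says that $W=D(s,\lambda)$ for some $s\in\mathcal S$. The two sides of~\eqref{eq:margin}, applied to the step from $0$ to $W$, give the two bounds on $\lambda$. Then~\eqref{eq:pre} gives $b_{ij}(D(s',\lambda))>0$ for \emph{every} $s'\in\mathcal S$. All seven items follow from this positivity, with no further use of near-orthogonality.

The same lemma shows that a KKT point exists and that gradient flow finds it. This recovers Theorem~3.4 and Corollary~3.5 of~\cite{FVBSH}.

\begin{theorem}\label{thm:flow}
Assume~\eqref{eq:assume}. Then Problem~\eqref{eq:problem} has exactly one KKT point $W^*$. For either loss and any initialization, gradient flow satisfies $M(W(t))\to\infty$ and $W(t)/M(W(t))\to W^*$. In particular, $\hL(W(t))\to0$ and $W(t)$ converges in direction to $W^*$.
\end{theorem}

The proof is in Appendix~\ref{app:flow}.

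\section{Non-Asymptotic Analysis: Gradient Descent}\label{sec:gd}

In this section the loss is logistic, and $\phi$ is any differentiable function with $\phi(0)=0$ and $\gamma\le\phi'\le1$, where $\gamma\in(0,1]$. We first state a deterministic result.

\begin{theorem}\label{thm:gd}
Suppose that
\[
 \eps\le\frac{\gamma^2\rmin^2}2,\qquad
 \eta:=\frac{\alpha\gamma^2\rmin^2}n\le4,\qquad
 \norm{\Wt0}_F\le\min\Big\{\frac1{\rmax},\ \frac{\alpha\gamma\rmin}{20\sqrt n}\Big\}.
\]
Then gradient descent satisfies the following.
\begin{enumerate}
\item $\hL(\Wt t)\le\min\{2,\,8/(\eta t)\}$ for all $t\ge1$.
\item $\norm{w_j^{(t)}}\to\infty$ for every $j$.
\item $\srank(\Wt t)\le9/\gamma^2$ for all $t\ge1$.
\end{enumerate}
\end{theorem}

Specializing to a Gaussian initialization gives Theorem~4.2 of~\cite{FVBSH}.

\begin{corollary}\label{cor:gd}
Suppose also that $|\phi''|\le H$. Let $C_R=10R^2\gamma^{-2}+10$ and $\delta\in(0,1)$, and let $\Wt0$ have independent $\mathsf N(0,\sinit^2)$ entries. Assume that
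\[
 \rmin^2\ge5\gamma^{-2}C_Rnp,\qquad
 \alpha\le\frac{\gamma^2}{5n\rmax^2R^2C_R\max(1,H)},\qquad
 \sinit\le\frac{\alpha\gamma^2\rmin}{72RC_Rn\sqrt{md\log(4m/\delta)}}.
\]
Then, with probability at least $1-\delta$, every $\norm{w_j^{(t)}}$ tends to infinity, and for all $t\ge1$,
\[
 \hL(\Wt t)\le\sqrt{\frac{C_1n}{\rmin^2\alpha t}},\qquad\srank(\Wt t)\le C_2,\qquad
 \text{where }C_1=\frac{16}{\gamma^2},\quad C_2=\frac9{\gamma^2}.
\]
\end{corollary}

In~\cite{FVBSH}, both $\gamma$ and $R$ are treated as absolute constants, and the proof gives $C_2=256\,C_RR^4\gamma^{-2}$. The constants above do not depend on $R$, and the bound on $\phi''$ is never used.

Both statements are proved in Appendix~\ref{app:gd}. For the loss, we do not try to show that every margin increases. It is enough that the lower bound in~\eqref{eq:margin} for the next margin is a monotone function of the current one, so that the smallest margin is the worst case. This is the usual comparison argument for monotone difference schemes. For the stable rank, we bound $\norm W_2$ from below by $\norm{W^\top a}$. The original proof tests $W$ against $\sum_iy_ix_i$, which is a good direction only when the examples carry comparable weights. The vector $a$ works for any weights.

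\section{Comparison with the Original Proofs}

The table lists the main ingredients of~\cite{FVBSH} and what takes their place here.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.17\textwidth}p{0.42\textwidth}p{0.31\textwidth}}
\hline
Step & In~\cite{FVBSH} & Here\\
\hline
Multipliers and signs & Two arguments by contradiction and a sign computation, with cases by label and neuron type & Three direct uses of Lemma~\ref{lem:basic}\\
Global optimality & Uniqueness of the KKT point, and necessity of the nonsmooth KKT conditions~\cite{LL} & Completing a square\\
Gradient flow & A proxy Polyak--{\L}ojasiewicz (PL) inequality, and the theorems of~\cite{LL,JT} & Lemma~\ref{lem:basic} and compactness\\
Loss of gradient descent & Smoothness estimates, a proxy PL inequality, and a joint induction on loss ratios and interpolation & Lemma~\ref{lem:basic} and a scalar recursion\\
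Stable rank & The loss ratio bound, a refined gradient bound, and alignment with $\sum_iy_ix_i$ & Averaging the slopes\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

Both main theorems of~\cite{FVBSH} follow from diagonal dominance, once it is applied uniformly over the slopes of the activation. This approach also removes the norm ratio $R$ from the hypotheses, and shows that a feasible network of nearly minimal norm is close to the optimal one. It depends on $\gamma>0$, since otherwise the lower bound in~\eqref{eq:margin} has no positive term. It therefore says nothing about the ReLU.

\appendix

\section{Subgradients and the KKT Conditions}\label{app:kkt}

For a locally Lipschitz function $F$, the set $\partial^\circ F(W)$ is the convex hull of the limits of gradients of $F$ along sequences tending to $W$. We use three standard rules~\cite[Chapter~2]{Cla}: $\partial^\circ(F_1+F_2)\subseteq\partial^\circ F_1+\partial^\circ F_2$; $\partial^\circ(h\circ F)=h'(F)\,\partial^\circ F$ for continuously differentiable $h:\R\to\R$; and $\partial^\circ F$ is the usual subdifferential when $F$ is convex.

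Let $\phi$ be the leaky ReLU. Call $s\in\mathcal S$ \emph{admissible at $W$} if $s_{ij}=\phi'(\ip{w_j}{x_i})$ whenever $\ip{w_j}{x_i}\ne0$. By the rules above, each element of $-\partial^\circ\hL(W)$ equals $D(s,c)$, with $s$ admissible at $W$ and $c_i=g(M_i(W))/n$.

A feasible $W$ is a \emph{KKT point} of Problem~\eqref{eq:problem} if there is $\lambda\in\R^n_{\ge0}$ such that $W\in\sum_i\lambda_i\partial^\circ M_i(W)$, and $M_i(W)=1$ whenever $\lambda_i>0$. The first condition implies that
\begin{equation}\label{eq:stat}
 W=D(s,\lambda)\quad\text{for some $s$ admissible at $W$}.
\end{equation}
It is equivalent to~\eqref{eq:stat} when no $\ip{w_j}{x_i}$ vanishes, because each $M_i$ is then linear near $W$.

\section{Proof of Theorem~\ref{thm:kkt}}\label{app:main}

The following lemma does not require the slopes to be admissible.

\begin{lemma}\label{lem:sign}
Assume~\eqref{eq:assume}. Let $W=D(s,\lambda)$ be feasible, with $M_i(W)=1$ whenever $\lambda_i>0$. Then, for all $i,j$ and all $s'\in\mathcal S$,
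\[
 \frac1{2\norm{x_i}^2}<\lambda_i<\frac3{2\gamma^2\rmin^2}\qquad\text{and}\qquad b_{ij}(D(s',\lambda))>0 .
\]
\end{lemma}

\begin{proof}
Let $\Lambda=\norm\lambda_\infty$, which is positive because $W\ne0$. Apply~\eqref{eq:margin} to the step from $0$ to $W$. At an index with $\lambda_i=\Lambda$, the lower bound gives
\[
 1\ge(\gamma^2\rmin^2-\eps)\Lambda>\tfrac23\gamma^2\rmin^2\Lambda .
\]
This is the upper bound on the multipliers, and with~\eqref{eq:assume} it gives $\eps\Lambda<\gamma/2$. At any index, the upper bound in~\eqref{eq:margin} gives $1\le\lambda_i\norm{x_i}^2+\eps\Lambda$, so $\lambda_i\norm{x_i}^2>1/2$. Finally, by~\eqref{eq:pre},
\[
 m\,b_{ij}(D(s',\lambda))\ge\gamma\lambda_i\norm{x_i}^2-\eps\Lambda>0 .\qedhere
\]
\end{proof}

Now let $W$ be a KKT point. By~\eqref{eq:stat}, the lemma applies to it. Define $s^*_{ij}=1$ if $a_jy_i>0$, and $s^*_{ij}=\gamma$ otherwise.

\paragraph{Items 1--3.}
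All multipliers are positive, so all margins equal $1$. Since $b_{ij}(W)>0$, the preactivation $\ip{w_j}{x_i}$ is nonzero and has the sign of $a_jy_i$. Thus $s^*$ is the only admissible choice of slopes, and $W=D(s^*,\lambda)$. The rows of this matrix are the stated vectors $v$ and $u$, and the bounds on $\lambda_i$ are in the lemma. Using~\eqref{eq:pair}, we also record that
\begin{equation}\label{eq:euler}
 \sum_js^*_{ij}b_{ij}(W)=M_i(W)=1,\qquad\norm W_F^2=\ip{D(s^*,\lambda)}W=\sum_i\lambda_i .
\end{equation}

\paragraph{Item 4.}
Let $\tW$ be feasible, with rows $\tilde w_j$. Put $\tilde s_{ij}=s^*_{ij}$ if $\ip{\tilde w_j}{x_i}>0$, and $\tilde s_{ij}=\gamma$ otherwise. Then
\[
 a_jy_i\,\phi(\ip{\tilde w_j}{x_i})\le\tilde s_{ij}\,b_{ij}(\tW).
\]
Indeed, this is an equality when $a_jy_i>0$, and it follows from $\phi(r)\ge\gamma r$ when $a_jy_i<0$. Let $P=D(\tilde s,\lambda)$. By~\eqref{eq:pair} and~\eqref{eq:euler},
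\[
 \ip P{\tW}\ge\sum_i\lambda_iM_i(\tW)\ge\norm W_F^2 .
\]
Since $\tilde s_{ij}\le s^*_{ij}$, and $b_{ij}(P)>0$ by Lemma~\ref{lem:sign}, we also have
\[
 \ip{W-P}P=\sum_{i,j}\lambda_i(s^*_{ij}-\tilde s_{ij})\,b_{ij}(P)\ge0 .
\]
Hence the last two terms are nonnegative in the identity
\[
 \norm{\tW}_F^2-\norm W_F^2=\norm{\tW-P}_F^2+\norm{W-P}_F^2+2\big(\ip P{\tW}-\norm W_F^2\big)+2\ip{W-P}P .
\]
The first two terms sum to at least $\frac12\norm{\tW-W}_F^2$.

\paragraph{Item 5.}
Given $(\tilde v,\tilde u)$, let $\tW$ have rows $\tilde v$ at the positive neurons and $\tilde u$ at the negative ones. The objective is $\frac12\norm{\tW}_F^2$, and the constraints read $\sum_js^*_{ij}b_{ij}(\tW)\ge1$. By~\eqref{eq:euler}, the pair $(v,u)$ is feasible. For any feasible pair, \eqref{eq:pair} gives $\ip W{\tW}\ge\sum_i\lambda_i=\norm W_F^2$, and so $\norm{\tW}_F^2\ge\norm W_F^2+\norm{\tW-W}_F^2$.

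\paragraph{Item 6.}
Let $A=\frac{m_1}{\sqrt m}\ip vx$ and $B=\frac{m_2}{\sqrt m}\ip ux$. By positive homogeneity, $f(x;W)=\phi(A)-\phi(B)$. As $\phi$ is strictly increasing, this has the sign of $A-B=\ip zx$.

\paragraph{Item 7.}
We have $z=W^\top a$. Therefore $\norm z\le\norm W_F$, and
\[
 y_i\ip z{x_i}=\sum_jb_{ij}(W)\ge\sum_js^*_{ij}b_{ij}(W)=1 .
\]
In item 5, take $\tilde v=z^*/\sqrt{m_1}$ and $\tilde u=-z^*/\sqrt{m_2}$, so that $\norm{\tW}_F=\sqrt2\norm{z^*}$. The left side of each constraint is at least
\[
 \frac{\min\{\sqrt{m_1}+\gamma\sqrt{m_2},\ \sqrt{m_2}+\gamma\sqrt{m_1}\}}{\sqrt m}
 =\frac{\kappa+\gamma}{\sqrt{1+\kappa^2}}\ge\frac{\kappa+\gamma}{\sqrt2}.
\]
The pair thus becomes feasible when multiplied by $\sqrt2/(\kappa+\gamma)$, and $\norm z\le\norm W_F\le\frac2{\kappa+\gamma}\norm{z^*}$.

For the last claim, take $x_1=(1,0)$, $x_2=(0,1)$, $y_1=1$, $y_2=-1$ and $m_1\ne m_2$. Let $\lambda_1=m/(m_1+\gamma^2m_2)$ and $\lambda_2=m/(m_2+\gamma^2m_1)$. The matrix $D(s^*,\lambda)$ has all $b_{ij}>0$ and both margins equal to $1$, so it is a KKT point. With $r=m_2/m_1$ and $h(r)=(1+\gamma r)/(1+\gamma^2r)$, it has $z=(h(r),-h(1/r))$. Since $h$ is strictly increasing and $r\ne1$, this is not a multiple of $z^*=(1,-1)$. \qed

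\section{Proof of Theorem~\ref{thm:flow}}\label{app:flow}

Write $M_i$ and $M$ for the margins along the flow. They are locally absolutely continuous in $t$. For almost every $t$, we have $\dot W=D(s(t),c(t))$, with $s(t)$ admissible at $W(t)$ and $c_i=g(M_i)/n$. Note that $\norm c_\infty=g(M)/n$.

\paragraph{The margins grow together.}
Apply~\eqref{eq:margin} to the step $h\dot W$, divide by $h$, and let $h\downarrow0$. Since the margins are Lipschitz in $W$, we get, almost everywhere,
\[
 \gamma^2\rmin^2\,g(M_i)-\eps g(M)\le n\dot M_i\le\rmax^2\,g(M_i)+\eps g(M).
\]
For almost every $t$, also $\dot M=\dot M_i$ at an index attaining the minimum. With $\rho=\gamma^2\rmin^2/3>\eps$, it follows that
\begin{equation}\label{eq:ode}
 n\dot M\ge2\rho\,g(M),\qquad n(\dot M_i-\dot M)\le\rmax^2\,g(M_i)-\rho\,g(M)\quad\text{for all }i.
\end{equation}
The first inequality forces $M\to\infty$. For $r\ge0$, both losses satisfy $\frac12e^{-r}\le g(r)\le e^{-r}$. So once $M\ge0$, the second inequality makes $M_i-M$ decrease whenever it exceeds $\log(2\rmax^2/\rho)$. Hence $M_i-M$ is bounded, and $M_i/M\to1$. (This is a continuous-time form of the loss ratio bounds of~\cite{CL,FCB}.)

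\paragraph{Every limit point is a KKT point.}
By~\eqref{eq:assume}, the Gram matrix is strictly diagonally dominant. The $x_i$ are thus linearly independent, so $s(t)$ is determined by $\dot W(t)$ and $c(t)$ and is measurable. Let $\lambda(t)=\int_0^tc$. Integration gives $W(t)-W(0)=D(\bar s(t),\lambda(t))$, with averaged slopes $\bar s(t)\in\mathcal S$. By~\eqref{eq:ode}, $\dot\lambda_i\le\dot M/(2\rho)$. Therefore $(W/M,\lambda/M)$ stays bounded as $t\to\infty$.

Let $(W^*,\lambda^*)$ be any limit point. Since $\mathcal S$ is compact, $W^*=D(s,\lambda^*)$ for some $s\in\mathcal S$. By homogeneity, $M_i(W^*)=\lim M_i/M=1$ for all $i$. Lemma~\ref{lem:sign} now gives $b_{ij}(W^*)>0$ for all $i,j$.

As this holds at every limit point of a bounded curve, $b_{ij}(W(t))>0$ for all large $t$. From then on $s(t)=s^*$, so $W(t)-D(s^*,\lambda(t))$ is constant. Dividing by $M$ and passing to the limit gives $W^*=D(s^*,\lambda^*)$. Thus $W^*$ is a KKT point. By item 4 of Theorem~\ref{thm:kkt} there is at most one, so $W/M$ converges to it. \qed

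\section{Proofs of Theorem~\ref{thm:gd} and Corollary~\ref{cor:gd}}\label{app:gd}

Write $M_i^t=M_i(\Wt t)$ and $M^t=M(\Wt t)$. A gradient step is
\[
 \Wt{t+1}-\Wt t=D(s^t,c^t),\qquad s^t_{ij}=\phi'(\ip{w_j^{(t)}}{x_i}),\qquad c^t_i=\frac\alpha n\,g(M_i^t),
\]
where $g(r)=1/(1+e^r)$. By~\eqref{eq:trivial}, $|M_i^0|\le1$. We will use that $g(1)>1/4$.

\subsection{The loss}

By~\eqref{eq:margin} and the assumption on $\eps$,
\[
 M_i^{t+1}\ge M_i^t+\eta\,g(M_i^t)-\tfrac\eta2\,g(M^t).
\]
The map $r\mapsto r+\eta g(r)$ is nondecreasing, because $|g'|\le1/4$ and $\eta\le4$. We may therefore replace $M_i^t$ by $M^t$ on the right. Minimizing over $i$ gives
\[
 M^{t+1}\ge M^t+\tfrac\eta2\,g(M^t).
\]
In particular $M^t\ge-1$ for all $t$. Since $e^r\ge1+r$ and $e^rg(r)=g(-r)$,
\[
 e^{M^{t+1}}\ge e^{M^t}+\tfrac\eta2\,g(-M^t)\ge e^{M^t}+\tfrac\eta8 .
\]
Hence $e^{M^t}\ge\eta t/8$. Item 1 follows from $\hL(\Wt t)\le\ell(M^t)\le\min\{\ell(-1),e^{-M^t}\}$ and $\ell(-1)<2$.

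\subsection{The stable rank and the neuron norms}

Fix $t\ge1$. Summing the steps gives $\Wt t=\Wt0+D$, where $D=D(s,\lambda)$ with $s\in\mathcal S$ and $\lambda=\sum_{\tau<t}c^\tau$. Put $N_t^2=\sum_i\lambda_i^2\norm{x_i}^2$. Since $\lambda_i\ge c_i^0\ge\alpha/(4n)$, we have $N_t\ge\alpha\rmin/(4\sqrt n)$, and so
\begin{equation}\label{eq:init}
 \norm{\Wt0}_F\le0.2\,\gamma N_t .
\end{equation}

For $\sigma\in[\gamma,1]^n$, let $q(\sigma)=\sum_i\beta_iy_ix_i$ with $\beta_i=\sigma_i\lambda_i$. As $\beta_i\beta_k\le(\beta_i^2+\beta_k^2)/2$, the cross terms in $\norm{q(\sigma)}^2$ have total absolute value at most $\eps\sum_i\beta_i^2\le\frac12\sum_i\beta_i^2\norm{x_i}^2$. Thus $\frac12\gamma^2N_t^2\le\norm{q(\sigma)}^2\le\frac32N_t^2$, and
\begin{equation}\label{eq:q}
 0.7\,\gamma N_t\le\norm{q(\sigma)}\le1.3\,N_t\qquad\text{for all }\sigma\in[\gamma,1]^n .
\end{equation}
The $j$-th row of $D$ is $a_jq(s_{\cdot j})$, so $\norm D_F\le1.3N_t$. On the other hand, $D^\top a=q\big(\frac1m\sum_js_{\cdot j}\big)$, so $\norm D_2\ge0.7\gamma N_t$. Together with~\eqref{eq:init}, this gives
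\[
 \norm{\Wt t}_F\le1.5\,N_t,\qquad\norm{\Wt t}_2\ge0.5\,\gamma N_t ,
\]
which proves item 3.

Finally, $M^t\le1.5\rmax N_t$ by~\eqref{eq:trivial}, so $N_t\to\infty$. By~\eqref{eq:q}, $\norm{w_j^{(t)}-w_j^{(0)}}\ge0.7\gamma N_t/\sqrt m$. This proves item 2. \qed

\subsection{Random initialization}

Assume the hypotheses of Corollary~\ref{cor:gd}. Then $\eps\le np\le\gamma^2\rmin^2/2$. Also $\alpha\rmax^2\le1$, so $\eta\le1$. Write $\norm{\Wt0}_F^2=\sinit^2X$, where $X$ is $\chi^2$ with $k=md$ degrees of freedom. Since $\mathbb E\,e^{X/4}=2^{k/2}$, Markov's inequality gives
\[
 \Pr\big[X>4k\log(4m/\delta)\big]\le\big(\sqrt2\,\delta/(4m)\big)^k\le\delta .
\]
Outside this event,
\[
 \norm{\Wt0}_F\le2\sinit\sqrt{md\log(4m/\delta)}\le\frac{\alpha\gamma\rmin}{20\sqrt n}\le\alpha\rmax\le\frac1{\rmax}.
\]
So Theorem~\ref{thm:gd} applies. The stated loss bound follows from $\min\{2,8/(\eta t)\}\le\sqrt{16/(\eta t)}$. \qed

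\end{document}
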